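# On the Inapproximability of Sturm's Distance between High-Dimensional Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares the computational cost of two $L^p$ versions of the Gromov-Hausdorff distance: Sturm's $\mathbf S_p$, and Mémoli's $\mathbf D_p$, now called the Gromov-Wasserstein distance. Fix $1\le p<\infty$ and consider Euclidean point clouds of diameter at most 1, with the dimension part of the input. Then $\mathbf S_p$ always lies in $[0,\frac12]$. We prove that, for every $\eta\in(0,\frac14)$, it is NP-hard to distinguish $\mathbf S_p\le\eta$ from $\mathbf S_p\ge\frac12-\eta$, already for $N$ points in dimension $O_\eta(\log N)$. Hence, unless P = NP, no polynomial time estimate has a smaller worst-case additive error than the constant answer $\frac14$. On the same inputs, $\mathbf D_p$ can be computed to any fixed additive accuracy in polynomial time.

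*Categories and Subject Descriptors:* F.2.2 [Analysis of Algorithms]: Geometrical problems and computations.

## 1. Introduction

A notion of distance between shapes is useful in practice only if it can be estimated from data. For shapes modelled as metric spaces with weights, there are two natural ways of relaxing the Gromov-Hausdorff distance. Sturm's distance $\mathbf S_p$ [Stu06] places both shapes in a common metric space and transports one onto the other. Mémoli's distance $\mathbf D_p$ [Mém07] averages the distortion of pairs of points under a coupling.

In [Mém07] it is stated that $\mathbf D_p\le \mathbf S_p$, with equality for $p=\infty$. Remark 11 of that paper argues that $\mathbf S_p$ is much harder to compute, and selects $\mathbf D_p$ for this reason. The argument is a count of variables and constraints in one formulation. It leaves open whether another formulation, or better lower and upper bounds, could make $\mathbf S_p$ equally accessible.

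The known hardness results do not decide this. Exact computation of $\mathbf D_p$ is itself NP-hard [BGP26]; see also [Soh26]. For the Gromov-Hausdorff distance, approximation within a factor less than 3 is NP-hard [Sch17, AFN\*18], but that distance can be large because of a single pair of points. A lower bound for $\mathbf S_p$ has to survive the removal of a small part of the mass. The closest earlier work we know with robustness of this kind is [OWWZ14]. It shows, under Feige's random 3XOR hypothesis, that nearly isomorphic graphs cannot be efficiently distinguished from graphs that differ in a small constant fraction of their edges.

We show that for finite $p$ the separation between the two distances, measured by additive error, is as large as it could be. It occurs already for Euclidean point clouds of growing dimension. Our deterministic reduction produces two clouds of one of the following kinds. Either they are exactly congruent outside an $\varepsilon$ fraction of their points, or every matching of even an $\varepsilon$ fraction of the points has distortion almost equal to the diameter. In contrast, $\mathbf D_p$ has an additive approximation scheme in every dimension.

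Several ingredients are borrowed. The gadgets are those of [CFI92]. Comparing a linear system with its homogeneous version, and breaking symmetries with random graphs, follows [OWWZ14]; see also [GW21]. Tensor powers are a familiar way of sharpening Euclidean gap instances [KV15]. The algorithm for $\mathbf D_p$ adapts the sampling method of [AFK02, Bar15]; see [DGNN26] for related work on quadratic assignment.

The new step combines two facts about a tensor product of graphs drawn on spheres. Every subset of appreciable mass passes close to almost all of some copy of a factor. Moreover, the factors can be chosen so that mapping such a copy into the other product reveals a near-solution of a linear system.

Section §2 recalls the distances, and §3 states the main theorem. Section §4 turns linear systems into graphs, §5 removes the symmetries of these graphs, and §6 turns them into point clouds and completes the proof. Section §7 gives the algorithms, and §8 concludes.

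## 2. Comparing Point Clouds

**Definition 1 (Cloud)** A *cloud* is a list of $N$ vectors in $\mathbb Q^d$, repetitions allowed. We regard it as a metric measure space (mm-space) with the Euclidean metric, each entry carrying mass $1/N$.

Let $X,Y$ be finite mm-spaces. For $z=(x,y)$ and $z'=(x',y')$ put
$$\Gamma(z,z')=|d_X(x,x')-d_Y(y,y')|.$$
The *distortion* of a relation $R\subset X\times Y$ is the maximum of $\Gamma$ on $R\times R$.

**Definition 2** For $1\le p<\infty$,
$$\mathbf D_p(X,Y)=\tfrac12\inf_\mu\|\Gamma\|_{L^p(\mu\otimes\mu)},\qquad \mathbf S_p(X,Y)=\inf_{\mu,\,d}\|d\|_{L^p(\mu)} .$$
Here $\mu$ ranges over couplings of the two measures, and $d$ over metrics on $X\sqcup Y$ that extend $d_X$ and $d_Y$. For clouds in the same Euclidean space, $\mathbf E_{W,p}(X,Y)$ is the infimum, over isometries $T$, of the $p$-Wasserstein distance between $TX$ and $Y$.

The following reformulation is a variant of the usual gluing construction [BBI01, §7.3].

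**Proposition 1** *We have $\mathbf S_p(X,Y)=\inf_{\mu,w}\|w\|_{L^p(\mu)}$, where $w:X\times Y\to[0,\infty)$ ranges over the functions satisfying*
$$w(z)+w(z')\ge\Gamma(z,z')\quad\text{for all }z,z'. \tag{1}$$

*Proof.* Every admissible $d$ satisfies (1). Conversely, given $w$, set
$$d(x,y)=\min_{x',y'}\big[d_X(x,x')+w(x',y')+d_Y(y',y)\big]\le w(x,y).$$
This function is 1-Lipschitz in each variable. By (1), $d(x,y)+d(\bar x,y)\ge d_X(x,\bar x)$, and symmetrically for $Y$. Adding an arbitrarily small positive constant to the cross distances gives an admissible metric. ∎

**Remark 1** If both diameters are at most 1, the choice $w\equiv\frac12$ gives $\mathbf S_p\le\frac12$. The choice $w(x,y)=|Tx-y|$ gives $\mathbf S_p\le\mathbf E_{W,p}$.

## 3. The Gap Problem

**Theorem 1** *Fix $\varepsilon\in(0,\frac12)$. Given clouds $X=(x_j)$ and $Y=(y_j)$, each with $N$ entries and diameter at most 1, in a space $\mathbb Q^d$ whose dimension is part of the input, it is NP-hard to distinguish the following cases.*

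**(A)** *There are a permutation $T$ of the coordinates and a reordering of $Y$ such that $Tx_j=y_j$ for at least $(1-\varepsilon)N$ indices, and $|Tx_j-y_j|\le1$ for all indices.*

**(B)** *Every relation $R\subset X\times Y$ whose projection to $X$ has mass at least $\varepsilon$ has distortion at least $1-\varepsilon$.*

The proof occupies §4–§6.

**Corollary 1** *Fix $1\le p<\infty$ and $\eta\in(0,\frac14)$. For clouds of diameter at most 1, it is NP-hard to distinguish $\mathbf S_p\le\eta$ from $\mathbf S_p\ge\frac12-\eta$, even in dimension $O(\eta^{-2}\log N)$. In unrestricted dimension the same holds for $\mathbf E_{W,p}$.*

*Proof.* In case (A), $\mathbf S_p\le\mathbf E_{W,p}\le\varepsilon^{1/p}$.

In case (B), let $w$ satisfy (1). The relation $R=\{w<(1-\varepsilon)/2\}$ is empty or has distortion less than $1-\varepsilon$. So $\mu(R)<\varepsilon$ for every coupling $\mu$, and
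$$\mathbf E_{W,p}\ge\mathbf S_p\ge\mathbf S_1\ge(1-\varepsilon)^2/2 .$$

For the dimension we use the deterministic Johnson-Lindenstrauss theorem [EIO02]. In polynomial time it maps $N$ vectors into dimension $O(\eta^{-2}\log N)$, multiplying each distance by a factor in $[1-\eta,1]$. Applied to both clouds, it changes $\Gamma$ by at most $\eta$. By Proposition 1 it changes $\mathbf S_p$ by at most $\eta/2$. Now take $\varepsilon\le(\eta/2)^p$. ∎

**Remark 2** Assume P ≠ NP. Then $\mathbf S_p$ cannot be approximated in polynomial time within any constant factor, or with any fixed additive error below $\frac14$. Every polynomial time lower bound for $\mathbf S_p$ is at most $\eta$ on some pair of clouds with $\mathbf S_p\ge\frac12-\eta$. Every polynomial time upper bound fails in the opposite way.

## 4. From Equations to Graphs

### 4.1. Linear Systems

We use two published results.

- [Hås01] For every $\delta\in(0,\frac14)$, it is NP-hard to distinguish systems of linear equations over $\mathbb F_2$, with three variables per equation, in which a fraction $1-\delta$ of the equations can be satisfied from those in which at most a fraction $\frac12+\delta$ can.
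- (See [Din07, §2].) There is a constant $d_0$ such that, for every $n$, one can construct in polynomial time a loopless multigraph on $n$ vertices, of degree at most $d_0$, in which at least $|S|$ edges leave every set $S$ with $|S|\le n/2$. We call it an *expander*. The expansion constant 1 is obtained by repeating edges.

Start from a system as above with $n$ equations. Following [PY91, Din07], introduce a separate *occurrence variable* for each of the $3n$ occurrences of a variable, and impose:

1. the original equations, written in the occurrence variables;
2. for each original variable, the equations $v+v'=0$ along an expander on its occurrences;
3. the equations $v+v'+v''=0$ along the edges $vv'$ of an expander on all $3n$ occurrence variables, with a fresh variable $v''$ for each edge.

The minimum number of violated equations is unchanged. Indeed, switching a minority set $S$ of occurrences of a variable to the majority value repairs at least $|S|$ equations of type 2 and breaks at most $|S|$ of type 1. Equations of type 3 can always be satisfied.

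The new system has between $n$ and $(1+3d_0)n$ equations, and each variable occurs in at most $2d_0+1$ of them. Put $c_0=1/(4+12d_0)$. It is NP-hard to distinguish:

- *nearly solvable* systems, where some assignment violates at most a fraction $\delta$ of the equations;
- systems *far from solvable*, where every assignment violates at least a fraction $c_0$.

The constants $d_0$ and $c_0$ do not depend on $\delta$.

### 4.2. Two Graphs over a Common Base

Fix an integer $L\ge1$ and put $\ell=12L+1$.

**Definition 3** The *base* $B$ has a vertex for each variable $v$ and each equation $e$, and a path of length $\ell$ from $e$ to $v$ whenever $v$ occurs in $e$.

The graph $Q$ has vertices $(v,a)$ for $a\in\mathbb F_2$, and $(e,\alpha)$ for each assignment $\alpha$ of the variables of $e$ that satisfies $e$. For each $v$ in $e$, a path of length $\ell$, called a *strand*, joins $(e,\alpha)$ to $(v,\alpha_v)$.

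The graph $P$ is defined like $Q$, after replacing all right-hand sides by 0.

All these paths have disjoint interiors and are oriented from the equation to the variable. Distances ignore orientation. Both $P$ and $Q$ project to $B$ by graph homomorphisms, denoted $\pi$, and their fibres over each vertex have equal size. All degrees are at most $\Delta=4d_0+2$. Each equation accounts for $4\ell$ or $12\ell$ edges of $P$, and for the same number in $Q$.

**Lemma 1** *There is a constant $C_0$, depending only on $L$, with the following property. For every $F:V(P)\to\mathbb R$ there is $a\in\mathbb R$ such that, for a uniformly random edge $u\to u'$ of $P$,*
$$\mathbb E|F(u')-a|\le C_0\,\mathbb E|F(u)-F(u')|.$$

*Proof.* Let $V_0$ consist of the vertices $(v,0)$ with $v$ an occurrence variable, and let $a$ be a median of $F$ on $V_0$. Applying expansion to the level sets of $F$ gives
$$\sum_{u\in V_0}|F(u)-a|\le\sum_{vv'}|F(v,0)-F(v',0)|,$$
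where $vv'$ runs over the expander used in item 3. Each pair on the right is joined in $P$ by a path of length $2\ell$.

Every variable $v$ shares a three-variable equation with some other occurrence variable $v'$. Hence both vertices over $v$ are within $2\ell$ of $(v',0)$, and every vertex of $P$ is within $3\ell$ of $V_0$.

Now telescope along these paths. The number of paths of length at most $3\ell$ through a given vertex or edge is bounded in terms of $\Delta$ and $\ell$. So $\sum_{u\in V(P)}|F(u)-a|$ is at most a constant times $\sum_{u\to u'}|F(u)-F(u')|$. Each vertex is the head of at most $\Delta$ edges, which gives the claim. ∎

Let $\psi$ be a partial map from $V(P)$ to $V(Q)$. Call an edge $uu'$ of $P$ *tame* if $\psi$ is defined at both ends and
$$d_Q(\psi u,\psi u')\le3L,\qquad d_B(\pi\psi u,\pi u)\le3L,\qquad d_B(\pi\psi u',\pi u')\le3L .$$

**Lemma 2** *If the system is far from solvable, then for every $\psi$ at least a fraction $c_0/(12\ell)$ of the edges of $P$ are not tame.*

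*Proof.* The all-zero assignment gives a copy of $B$ inside $P$, which we identify with $B$.

For a variable or equation $b$, let its *star* be the set of vertices of $B$ at distance less than $\ell$ from $b$. Each component of the subgraph of $Q$ over this star contains exactly one vertex over $b$. Let $\lambda_b$ send the component to that vertex. Define an assignment $\theta$ by $\lambda_v(\psi v)=(v,\theta_v)$, setting $\theta_v=0$ where the left side is undefined.

Suppose that all edges of the path $e=b_0,\dots,b_\ell=v$ are tame. A shortest path from $\psi b_t$ to $\psi b_{t+1}$ projects to within $6L$ of $b_t$. It therefore lies over the star of $e$ if $t\le6L$, and over the star of $v$ if $t\ge6L+1$. So $z=\psi b_{6L+1}$ lies over both stars, and
$$\lambda_e(z)=\lambda_e(\psi e),\qquad\lambda_v(z)=\lambda_v(\psi v).$$
A vertex over both stars is interior to a strand, whose ends are $\lambda_e(z)$ and $\lambda_v(z)$. Writing $\lambda_e(\psi e)=(e,\alpha)$, we conclude that $\alpha_v=\theta_v$.

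If this holds for every variable of $e$, then $\theta$ satisfies $e$. Hence each equation violated by $\theta$ has an edge that is not tame. At least a fraction $c_0$ of the equations are violated, and each equation has at most $12\ell$ edges. ∎

## 5. Removing Symmetries

Lemma 2 concerns only maps that nearly respect the base. We now thicken the graphs so that this is forced, even for maps into a product of many graphs. A product of graphs will always carry the maximum of the path distances in its factors.

Fix an integer $k\ge1$. The number $\Lambda=(\Delta+1)^{2Lk}$ bounds the size of a ball of radius $2L$ in $V(Q)^k$. Fix a rational $0<\gamma\le1/(10\Lambda)$, then an even integer $M\ge\max(32/\gamma^2,\,4k+2)$, and then any integer $K\ge1$. All of these are constants, independent of the system.

### 5.1. Bundles of Matchings

**Definition 4** A tuple $\sigma=(\sigma^1,\dots,\sigma^M)$ of permutations of $[m]$ is *mixing* if, for all $f,g:[m]\to[-1,1]$,
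$$\big|\mathbb E_{j,r}\,f(j)g(\sigma^r(j))-\mathbb Ef\;\mathbb Eg\big|\le\gamma. \tag{2}$$

**Lemma 3** *For every $m$, at least half of all tuples are mixing.*

*Proof.* By bilinearity it suffices to treat the $4^m$ pairs of $\pm1$-valued functions. Let $I$ and $J$ be the sets where $f$ and $g$ equal 1. Then (2) fails only if $\sum_r|\sigma^r(I)\cap J|$ deviates from its mean by more than $\gamma Mm/4$.

The summands are independent and hypergeometric. Their exponential moments are bounded by those of the corresponding binomials [Hoe63, Theorem 4]. Hoeffding's inequality therefore bounds the probability of failure by $2\exp(-\gamma^2Mm/8)\le2\exp(-4m)$. Finally, $4^m\cdot2\exp(-4m)<\frac12$. ∎

**Definition 5** Suppose that a mixing tuple $\sigma_{i,\beta}$ is given for each $i\in[k]$ and each edge $\beta$ of $B$. The multigraph $G_i$ has vertex set $V(P)\times[m]$. For each edge $u\to u'$ of $P$ over $\beta$, it has the *bundle* of $Mm$ edges
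$$(u,j)\to(u',\sigma^r_{i,\beta}(j)),\qquad j\in[m],\ r\in[M].$$
The multigraph $H_i$ is obtained from $Q$ in the same way, with the same tuples.

These multigraphs have no loops, and their degrees are at most $\Delta M$.

### 5.2. Choosing the Bundles

For $z\in V(Q)^k$, let $W_z$ be the product, over $h\in[k]$, of the subgraphs of $H_h$ induced on $\{u:d_Q(u,z_h)\le2L\}\times[m]$.

We say that $\sigma_{i,\beta}$ *fits at* $z$ if there are partial maps $g,g':[m]\to W_z$, with $g'$ at most $K$-to-one, such that
$$d_{W_z}\big(g(j),\,g'(\sigma^r_{i,\beta}(j))\big)\le L$$
holds, with both values defined, for at least $Mm/2$ pairs $(j,r)$.

**Lemma 4** *In deterministic polynomial time one can choose $m$ and the mixing tuples so that, whenever $\sigma_{i,\beta}$ fits at $z$, both ends of $\beta$ are within $2L$ of $\pi z_i$.*

*Proof.* Choose the tuples independently and uniformly among the mixing ones. Consider a triple $(i,\beta,z)$ such that some end of $\beta$ is farther than $2L$ from $\pi z_i$. The space $W_z$ depends on a bounded number of tuples, and $\sigma_{i,\beta}$ is not among them. Condition on those tuples.

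Since $|W_z|\le\Lambda m^k$, there are at most $(2\Lambda m^k)^{2m}$ pairs $(g,g')$. Fix one. For each $j$, at most $K_1=K(\Delta M+1)^{Lk}$ values of $\sigma^r_{i,\beta}(j)$ satisfy the required inequality.

A uniform permutation takes prescribed values at $t$ prescribed points with probability at most $(m-t)!/m!\le(3/m)^t$. There are at most $2^{Mm}$ choices for a set of $Mm/2$ pairs $(j,r)$. By Lemma 3, restricting to mixing tuples at most doubles a probability. So $\sigma_{i,\beta}$ fits at $z$ with probability at most
$$2\,(2\Lambda m^k)^{2m}\,2^{Mm}\,(3K_1/m)^{Mm/2}\le(C/m)^m$$
for a constant $C$, because $M/2\ge2k+1$.

Let $n_0$ be the number of all triples $(i,\beta,z)$. It is polynomial in the size of the system and independent of $m$. Take the least $m\ge\max(4,C^2)$ with $m^m>n_0^2$. Then $(C/m)^m\le m^{-m/2}<1/n_0$, so the expected number of offending triples is less than 1.

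By minimality, either $m$ is bounded by a constant or $m^m\le(m-1)^{2(m-1)}\le n_0^4$. Thus $m^{O(m)}$ is polynomial. We can therefore list all mixing tuples and all pairs $(g,g')$. Each event depends on boundedly many tuples, so its conditional probabilities can be computed by enumeration. Fix the tuples one at a time, never increasing the conditional expectation of the number of offending triples. At the end this number is 0. ∎

From now on the tuples are those of Lemma 4.

### 5.3. Maps into the Product

Put $c=c_0/(120\ell)$. This constant depends on $L$ alone, and in particular not on $k$.

**Proposition 2** *Suppose that the system is far from solvable. Let $i\in[k]$, and let $\varphi$ be a partial map from $V(G_i)$ to $\prod_hV(H_h)$ that is at most $K$-to-one. Call an edge of $G_i$ short if $\varphi$ is defined at both ends and the two images are within distance $L$. Then at least a fraction $c$ of the edges of $G_i$ are not short.*

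*Proof.* Let $\zeta(u,j)\in V(Q)^k$ be the projection of $\varphi(u,j)$, where this is defined. Call $z\in V(Q)^k$ a *centre* of $u\in V(P)$ if $\zeta(u,j)$ is defined and within $L$ of $z$ for at least $0.8m$ values of $j$. Choose a centre $\Psi(u)$ for each $u$ that has one, and put $\psi(u)=\Psi(u)_i$.

Let $u\to u'$ be an edge of $P$ over $\beta$, and suppose that at least a fraction $0.9$ of its bundle is short. By Lemma 2, it suffices to show that this edge is tame for $\psi$.

*Both ends have centres.* Let $\chi$ assign independent uniform signs to the points of $V(Q)^k$. Set
$$f(j)=\chi(\zeta(u,j)),\qquad g(j')=\frac1\Lambda\sum_{z:\ d(z,\zeta(u',j'))\le L}\chi(z),$$
with value 0 where $\zeta$ is undefined. Then $\Lambda\,\mathbb E_\chi[f(j)g(j')]$ is the indicator that $\zeta(u,j)$ and $\zeta(u',j')$ are defined and within $L$ of each other.

This indicator has mean at least $0.9$ over the bundle. By (2), its mean over all pairs $(j,j')$ is at least $0.9-\Lambda\gamma\ge0.8$. By averaging, some $\zeta(u',j')$ is a centre of $u$, and some $\zeta(u,j)$ is a centre of $u'$.

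*The centres are close.* The ends of a random edge of the bundle are each uniformly distributed in $[m]$. So at least a fraction $0.9-0.2-0.2=\frac12$ of its edges are short and have both ends sent by $\zeta$ to within $L$ of the respective chosen centres. One such edge gives $d(\Psi(u),\Psi(u'))\le3L$.

*The centres respect the base.* For each of these edges, shortest paths between the two images, taken in each factor, stay inside $W_{\Psi(u)}$ and also inside $W_{\Psi(u')}$. Restrictions of $\varphi(u,\cdot)$ and $\varphi(u',\cdot)$ thus show that $\sigma_{i,\beta}$ fits at both centres. By Lemma 4, both $\pi\psi u$ and $\pi\psi u'$ are within $2L$ of both ends of $\beta$. So the edge is tame. ∎

## 6. From Graphs to Point Clouds

### 6.1. The Construction

We may assume that $\varepsilon$ is rational. Choose the constants in the following order.

1. Put $\rho=\varepsilon/3$ and $L=2\lceil2/\rho\rceil$. This determines $\ell$, $C_0$ and $c$.
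2. Put $\tau=\varepsilon c/(32(C_0+2))$, and take an integer $k>(8/(\varepsilon\rho\tau))^2$. This determines $\Lambda$.
3. Put $q=\lceil2\sqrt k/\rho\rceil$, $\delta=\varepsilon/(3k)$ and $\gamma=\min\{1/(10\Lambda),\,\varepsilon c/32\}$.
4. Choose $M$ as in §5, and put $K=(q\Delta M)^k$.

Given a system from §4.1, build the graphs $G_i$ and $H_i$. Represent each vertex $v$ by a standard basis vector $\mathbf 1_v$, and each edge $g=(v\to v')$ by the quarter circle
$$\xi(g,t)=\frac{(1-t^2)\mathbf 1_v+2t\,\mathbf 1_{v'}}{1+t^2},\qquad t\in[0,1].$$
These are unit vectors with nonnegative coordinates, and $|\partial_t\xi|\le2$.

Give $\Omega=\prod_i\big(E(G_i)\times[0,1]\big)$ the uniform probability measure. For $\omega=(g_i,t_i)_i\in\Omega$ define
$$\Xi(\omega)=(\tfrac12,\tfrac12)\otimes\xi(g_1,t_1)\otimes\dots\otimes\xi(g_k,t_k).$$
Then
$$|\Xi(\omega)-\Xi(\omega')|^2=1-\prod_{i}\big\langle\xi(g_i,t_i),\xi(g_i',t_i')\big\rangle. \tag{3}$$
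We use two properties of this map.

- All distances are at most 1. A distance less than 1 forces $g_i$ and $g_i'$ to share a vertex for every $i$.
- For fixed edges, $\Xi$ is 2-Lipschitz on the Euclidean cube $[0,1]^k$, whatever the value of $k$. Indeed $\partial_t\xi\perp\xi$, so the partial derivatives of $\Xi$ are pairwise orthogonal, and each has norm at most 2.

**Definition 6** The cloud $X$ lists the vectors $\Xi(\omega)$ for all choices of edges and all $t_i\in\{\frac1{2q},\frac3{2q},\dots,\frac{2q-1}{2q}\}$. The cloud $Y$ is defined in the same way from $H_1,\dots,H_k$.

Both clouds have $N=(qMm|E(P)|)^k$ rational entries in dimension $2(m|V(P)|)^k$, and they are computable in polynomial time. We identify their coordinate sets arbitrarily.

### 6.2. Upper Bound

**Proposition 3** *If the system is nearly solvable, then (A) holds.*

*Proof.* Let $\theta$ violate at most a fraction $\delta$ of the equations. Send $(v,a)$ to $(v,a+\theta_v)$. For each satisfied equation $e$, send $(e,\alpha)$ to $(e,\alpha+\theta|_e)$, and send its strands to the corresponding strands. Extend this to any bijection $\Phi:V(P)\to V(Q)$ that commutes with $\pi$.

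The tuples depend only on $i$ and on the edge of the base. So $\Phi\times\mathrm{id}$ matches the oriented edges of $G_i$ that belong to satisfied equations with those of $H_i$. The remaining edges form a fraction at most $3\delta$.

The induced permutation $T$ of the tensor coordinates therefore matches all but a fraction $3k\delta=\varepsilon$ of the entries exactly. All vectors involved have nonnegative coordinates and squared norm $\frac12$, so $|Tx-y|\le1$ for all $x\in X$ and $y\in Y$. ∎

### 6.3. Lower Bound

**Proposition 4** *If the system is far from solvable, then (B) holds.*

*Proof.* Suppose not. Then there are a set $A\subset X$ of mass at least $\varepsilon$ and a map $y:A\to Y$ with
$$\big|\,|x-x'|-|y(x)-y(x')|\,\big|<1-\varepsilon\qquad(x,x'\in A). \tag{4}$$
On $\Omega$ define
$$f(\omega)=\max\{0,\ 1-\operatorname{dist}(\Xi(\omega),A)/\rho\}.$$

*Step 1: a copy of some $G_i$ on which $f$ is large and varies little.* The parameters of the entries of $X$ are the centres of $N$ cells of equal measure that partition $\Omega$. On each cell, $\Xi$ stays within $\sqrt k/q\le\rho/2$ of its value at the centre. Hence $\mathbb Ef\ge\varepsilon/2$.

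The function $f$ is $(2/\rho)$-Lipschitz on each cube, so $\sum_i(\partial_{t_i}f)^2\le4/\rho^2$ almost everywhere. For some $i$, therefore,
$$\mathbb E|\partial_{t_i}f|\le\frac2{\rho\sqrt k}<\frac{\varepsilon\tau}4 .$$

Fixing all factors except the $i$-th gives a copy of $E(G_i)\times[0,1]$. Since $f\le1$, the mean of $f$ is at least $\varepsilon/4$ on a set of copies of measure at least $\varepsilon/4$. By Markov's inequality, the mean of $|\partial_{t_i}f|$ exceeds $\tau$ only on a set of copies of measure less than $\varepsilon/4$. So we can fix a copy on which
$$\mathbb Ef\ge\varepsilon/4,\qquad\mathbb E|\partial_tf|\le\tau. \tag{5}$$
On this copy, $\Xi$ and $f$ are well defined at the vertices of $G_i$. By (3), distinct vertices have images at distance exactly 1.

*Step 2: almost every edge of this copy lies near $A$.* Let $g=((u,j)\to(u',j'))$ be a uniformly random edge of $G_i$. By (5), the expected oscillation of $f$ on $g$ is at most $\tau$.

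Put $F(u)=\mathbb E_jf(u,j)$. Given $u\to u'$, each of $j$ and $j'$ is uniform, so $\mathbb E|F(u)-F(u')|\le\tau$. Lemma 1 gives a number $a$ with $\mathbb E|F(u')-a|\le C_0\tau$.

For $s,s'\in[0,1]$ we have
$$|s-s'|=\tfrac12\int_0^1\big(1-\operatorname{sgn}(s-t)\operatorname{sgn}(s'-t)\big)\,dt.$$
So (2) allows us to replace $j'$ by an independent uniform index $j''$, at a cost of at most $\gamma$. This gives
$$\mathbb E|f(u,j)-F(u')|\le\mathbb E|f(u,j)-f(u',j'')|\le\tau+\gamma .$$
Adding the three estimates, we obtain
$$\mathbb E\,\sup_g|f-a|\le(C_0+2)\tau+\gamma\le\varepsilon c/16 .$$
Together with (5), this gives $a\ge\varepsilon/8$.

Call an edge *covered* if $f>0$ along the whole of it. An uncovered edge has $\sup_g|f-a|\ge\varepsilon/8$. Hence at most a fraction $c/2$ of the edges are uncovered.

*Step 3: a map for which all covered edges are short.* For each point of $Y$, fix a list entry that represents it. Let its *tail*, an element of $\prod_hV(H_h)$, be the tuple of the tails of its $k$ edges. For each vertex $v$ of $G_i$ with $f(v)>0$, choose $x_v\in A$ with $|x_v-\Xi(v)|<\rho$. Let $\varphi(v)$ be the tail of $y(x_v)$.

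If $v\ne v'$, then $|x_v-x_{v'}|>1-2\rho>1-\varepsilon$, so $y(x_v)\ne y(x_{v'})$ by (4). At most $(q\Delta M)^k=K$ entries have a given tail. Thus $\varphi$ is at most $K$-to-one.

Let $v\to v'$ be covered. Divide its parameter interval into $L/2$ equal parts. Consecutive division points have images at distance at most $4/L\le\rho$, and each image is at distance less than $\rho$ from $A$. We obtain a chain in $A$ from $x_v$ to $x_{v'}$ with $L/2$ steps, each shorter than $3\rho=\varepsilon$.

By (4), the images under $y$ of consecutive points of the chain are at distance less than 1. By (3), their edges share a vertex in every factor, so their tails are within distance 2. Hence $\varphi(v)$ and $\varphi(v')$ are within distance $L$.

All covered edges are therefore short. By Step 2, this contradicts Proposition 2. ∎

Theorem 1 follows from §4.1 and Propositions 3 and 4.

**Remark 3** On these instances $\mathbf D_p(X,Y)\to0$ as the system grows, in both cases. Indeed, two independent entries of either cloud are at distance exactly 1 unless their first edges meet, and this has probability at most $2\Delta/(m|E(P)|)$. So an additive estimate of $\mathbf D_p$ does not see the local structure that makes $\mathbf S_p$ hard.

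## 7. Computational Technique

We first show that $\mathbf D_p$ is tractable on the class of inputs used above.

**Proposition 5** *Fix $1\le p<\infty$ and $\eta>0$. For clouds of diameter at most 1, in any dimension, one can find in deterministic polynomial time a coupling $\nu$ with*
$$\tfrac12\|\Gamma\|_{L^p(\nu\otimes\nu)}\le\mathbf D_p(X,Y)+\eta .$$

*Proof.* Translate each cloud so that it contains the origin. Take a rational $0<\kappa\le(2\eta)^p/4$. Let $\Pi$ be a rational polynomial within $\kappa$ of $|\sqrt s-\sqrt t|^p$ on $[0,1]^2$. Then
$$Z(z,z')=\Pi\big(|x-x'|^2,|y-y'|^2\big)$$
is within $\kappa$ of $\Gamma(z,z')^p$.

We have $|x-x'|^2=\langle(|x|^2,1,-2x),(1,|x'|^2,x')\rangle$, and both vectors have norm at most $\sqrt6$. Taking tensor products and direct sums gives $Z(z,z')=\langle U(z),V(z')\rangle$. The norms of $U$ and $V$ are bounded by a constant $C_1$ that depends only on $\Pi$.

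Let $\mu$ be an optimal coupling, and let $s=\lceil C_1^4/\kappa^2\rceil$. The average of $V$ over $s$ independent samples from $\mu$ has mean square error at most $C_1^2/s$. So there are $z_1,\dots,z_s\in X\times Y$ such that $g(z)=\frac1s\sum_jZ(z,z_j)$ satisfies
$$\Big|\int Z(z,z')\,d\nu(z')-g(z)\Big|\le\kappa\quad\text{for all }z \tag{6}$$
when $\nu=\mu$.

For each of the $(|X||Y|)^s$ possible tuples, minimize $\int g\,d\nu$ over the couplings $\nu$ satisfying (6). This is a linear program with rational data. Among the solutions, return the one with the smallest value of $\iint Z\,d\nu\,d\nu$. For the tuple found above, the solution satisfies
$$\iint Z\,d\nu\,d\nu\le\int g\,d\nu+\kappa\le\int g\,d\mu+\kappa\le\iint Z\,d\mu\,d\mu+2\kappa .$$
The returned coupling therefore has $\iint\Gamma^p\,d\nu\,d\nu\le(2\mathbf D_p)^p+4\kappa$. Taking $p$-th roots proves the claim. ∎

The next bound explains the dimension in Corollary 1.

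**Proposition 6** *Fix $1\le p<\infty$ and a rational $\eta\in(0,1)$. For clouds of diameter at most 1 in dimension $d$, the distance $\mathbf S_p$ can be computed with additive error $4\eta$ in time $\exp(O_\eta((3/\eta)^{2d}))$ times a polynomial in the input size.*

*Proof.* Choose a maximal $\eta$-separated subset of each cloud. It has at most $(3/\eta)^d$ points. Move all mass to nearest chosen points. By Remark 1 and the triangle inequality, this changes $\mathbf S_p$ by at most $2\eta$.

In Proposition 1 we may truncate $w$ at 1 and round it up to a multiple of $\eta$. This preserves (1) and costs at most $\eta$. Enumerate all rounded functions, discard those that violate (1), and solve a transportation problem for each of the others. The remaining error $\eta$ allows the finitely many costs $w^p$ to be replaced by rationals. ∎

**Remark 4** For $d=o(\log N)$, this running time is $\exp(N^{o(1)})$ times a polynomial. So the order $\log N$ in Corollary 1 cannot be lowered, unless every problem in NP can be solved in time $\exp(n^{o(1)})$.

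## 8. Conclusions

For every finite $p$, the preference for $\mathbf D_p$ expressed in [Mém07] is supported by a separation that holds for all formulations and algorithms, assuming P ≠ NP. On Euclidean clouds of unit diameter and unrestricted dimension, $\mathbf D_p$ can be estimated to any fixed additive accuracy in polynomial time. For $\mathbf S_p$, no worst-case additive guarantee improves on the one given by the diameter.

The result is asymptotic, and the exponents of the polynomials involved are large. It needs growing dimension, as Proposition 6 shows. We leave open the optimal additive error for $\mathbf E_{W,p}$, for which Corollary 1 gives only the lower bound $\frac14$.
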